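# Stochastic convex programming: relatively complete recourse and multipliers of least mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar and Wets proved that a two-stage stochastic convex program with essentially bounded recourse decisions has no duality gap and has summable optimal multipliers, provided it is strictly feasible and satisfies a weak form of relatively complete recourse. We give a short proof under the same hypotheses. One application of the Hahn–Banach theorem produces multipliers for both stages, with the least possible second-stage mass. The recourse condition forces these multipliers to be countably additive, so there is no singular part to remove.

## 1. Introduction

This note gives a new proof of the main theorem of Rockafellar and Wets [1]. Their model consists of a probability space $(S,\Sigma,\sigma)$, nonempty closed convex sets $C_1\subset R^{n_1}$ and $C_2\subset R^{n_2}$, and finite convex functions

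$$f_{1i}\ \text{ on } R^{n_1}\quad(0\le i\le m_1),\qquad f_{2i}(s,\cdot,\cdot)\ \text{ on } R^{n_1}\times R^{n_2}\quad(0\le i\le m_2,\ s\in S).$$

With the other arguments fixed, each $f_{2i}$ is a measurable function of $s$, summable for $i=0$ and bounded for $i\ge1$.

Let $X_0$ be the convex set of pairs $x=(x_1,x_2)\in C_1\times\mathcal L^\infty_{n_2}$ with $x_2(s)\in C_2$ almost surely (a.s.). Order the space $U=R^{m_1}\times\mathcal L^\infty_{m_2}$ componentwise and a.s. Define $F:X_0\to R$ and $G=(G_1,G_2):X_0\to U$ by

$$F(x)=f_{10}(x_1)+\int_S f_{20}(s,x_1,x_2(s))\,\sigma(ds),\tag{1.1}$$

$$G_1(x)=\big(f_{1i}(x_1)\big)_{i=1}^{m_1},\qquad G_2(x)=\big(f_{2i}(\cdot,x_1,x_2(\cdot))\big)_{i=1}^{m_2}.\tag{1.2}$$

These maps are well defined. Indeed, a finite convex function is continuous, and its absolute value on a cube is at most three times its largest absolute value at the vertices and the center. Both maps are convex. The program is

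$$\mathbf P:\qquad\text{minimize } F(x)\ \text{ over } x\in X_0\ \text{ subject to } G(x)\le0 .$$

It is *strictly feasible* if, for some $\tilde x\in X_0$ and $\varepsilon>0$, every component of $G(\tilde x)$ is at most $-\varepsilon$.

Let $Y_0$ be the set of nonnegative $y=(y_1,y_2)\in R^{m_1}\times\mathcal L^1_{m_2}$. The *basic Lagrangian* on $X_0\times Y_0$ is

$$L(x,y)=F(x)+\langle y,G(x)\rangle,\qquad\text{where }\ \langle y,u\rangle=y_1\cdot u_1+\int_S y_2\cdot u_2\,d\sigma,\tag{1.3}$$

and the *basic dual problem* is

$$\mathbf D:\qquad\text{maximize } g(y)=\inf_{x\in X_0}L(x,y)\ \text{ over } y\in Y_0 .$$

The recourse condition compares two sets of first-stage decisions. One is

$$K_1=\{x_1\in C_1\mid f_{1i}(x_1)\le0,\ i=1,\dots,m_1\}.$$

To define the other, call $\theta\in\mathcal L^\infty$ *singularly nonpositive* if for each $\varepsilon>0$ one has $\theta\le\varepsilon$ a.s. outside some finite, possibly empty, union of atoms of $\sigma$. A vector $x_1$ belongs to the *singularly induced feasible set* $K_2^\circ$ if some $z\in\mathcal L^\infty_{n_2}$, with $z(s)\in C_2$ a.s., makes $f_{2i}(\cdot,x_1,z(\cdot))$ singularly nonpositive for $i=1,\dots,m_2$. We write ri for relative interior.

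**THEOREM 1** (Rockafellar and Wets [1, Thm. 1]). *If* $\mathbf P$ *is strictly feasible and* $\operatorname{ri}K_1\subset K_2^\circ$, *then*

$$\inf\mathbf P=\max\mathbf D.\tag{1.4}$$

*Consequently, $(\bar x,\bar y)$ is a saddle point of $L$ if and only if $\bar x$ solves* $\mathbf P$ *and $\bar y$ solves* $\mathbf D$.

The inclusion holds in particular under *relatively complete recourse*, that is, when every $x_1\in K_1$ can be completed to a feasible point of $\mathbf P$.

The proof in [1] starts from the extended duality theorem of [2]. There each multiplier has a summable part and a singular part, as in the Yosida–Hewitt decomposition [3]. The singular part is then removed in several steps. The set $K_2^\circ$ is described by singular functionals, and the infimum of the extended Lagrangian is split in two. Fenchel's duality theorem replaces the singular term by an affine function of $x_1$. A second multiplier theorem absorbs that function into $y_1$.

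Later treatments of other models, by Geiersbach and Wollner [4] and by Pennanen and Perkkiö [5], also decompose the dual space and then eliminate singular parts. Evstigneev and Flåm [6] avoid the decomposition in problems with $\mathcal L^\infty$ constraints by regularizing and passing to the limit with the biting lemma.

The proof below chooses a multiplier that needs no correction. It uses no decomposition, conjugate duality, regularization or compactness argument. Beyond elementary integration, it requires the algebraic Hahn–Banach theorem, the Radon–Nikodym theorem, and the following fact [7, Thms. 6.1 and 6.2]:

> (R) If $K\subset R^n$ is nonempty and convex, then $\operatorname{ri}K\neq\emptyset$, and $(1-t)a+tb\in\operatorname{ri}K$ whenever $a\in K$, $b\in\operatorname{ri}K$ and $0<t\le1$.

Three ingredients are borrowed. Splicing two recourse functions on a small set is taken from [1, §3]. Applying the Hahn–Banach theorem to a directional derivative is standard; Cheridito, Kupper and Tangpi [8, Prop. 1.1] do so under a condition that makes every subgradient countably additive. Deducing countable additivity from a one-sided bound that is exact on the whole space is Schmeidler's argument for cores of games [9]. What is added here is the observation that, under the recourse condition, this last argument applies to a multiplier of least second-stage mass.

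That multiplier is constructed in §2, and the proof is completed in §3. Section 4 contains two complements that the proof does not use.

## 2. A multiplier of least mass

Put $\alpha=\inf\mathbf P$, and suppose for now that $\alpha$ is finite. Call a pair $(r,x)\in(0,\infty)\times X_0$ *admissible for* $u\in U$ if $rG(x)\le u$. Define its *cost*, and the least cost of $u$, by

$$c(r,x)=r\,(F(x)-\alpha),\qquad p(u)=\inf\{c(r,x)\mid (r,x)\text{ admissible for }u\}.\tag{2.1}$$

Convexity of $F$ and $G$ gives a mixing rule:

> (M) If $(r,x)$ is admissible for $u$ and $(r',x')$ is admissible for $u'$, then $\big(r+r',\ \frac{rx+r'x'}{r+r'}\big)$ is admissible for $u+u'$ and costs at most $c(r,x)+c(r',x')$.

For $A\in\Sigma$, with indicator function $1_A$, let

$$e_A=\big(0,(1_A,\dots,1_A)\big)\in U,\qquad e=e_S .$$

Thus $e$ relaxes the second-stage constraints and leaves the first-stage constraints unchanged.

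**THEOREM 2.** *If* $\mathbf P$ *is strictly feasible and $\alpha$ is finite, then $p$ is finite, and there is a nonnegative linear functional $\lambda$ on $U$ such that*

$$p(u)\ge-\lambda(u)\ \text{ for all }u\in U,\qquad p(e)=-\lambda(e).\tag{2.2}$$

*Proof.* For any $u$, the pair $(r,\tilde x)$ is admissible when $r$ is large, so $p(u)<+\infty$. If $u\ge0$, this pair is admissible for every $r>0$, so $p(u)\le0$. Pairs admissible for $0$ have nonnegative cost by the definition of $\alpha$. Hence $p(0)=0$.

Rescaling $r$ shows that $p$ is positively homogeneous, and (M) shows that it is subadditive. In particular $0\le p(u)+p(-u)$. It follows that $p$ is finite and that $t\,p(e)\le p(te)$ for every real $t$.

By the Hahn–Banach theorem, the functional $te\mapsto t\,p(e)$ extends to a linear functional on $U$ majorized by $p$. Call the extension $-\lambda$. Then (2.2) holds, and $\lambda(u)\ge-p(u)\ge0$ for $u\ge0$. ∎

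## 3. Induced feasibility and countable additivity

The recourse condition enters only in the next theorem. It allows us to give back half of the relaxation $e$ on a small set at almost no cost.

**THEOREM 3.** *In the setting of Theorem 2, suppose that* $\operatorname{ri}K_1\subset K_2^\circ$. *Then $\lambda(e_{A_k})\to0$ for every sequence of measurable sets $A_k$ decreasing to $\emptyset$.*

*Proof.* Since $\lambda$ is nonnegative, $\lambda(e_{A_k})$ decreases to some $\gamma\ge0$. We first show that

$$c(r,x)\ge p(e)+\tfrac12\gamma\qquad\text{if $(r,x)$ is admissible for $e$ and }x_1\in\operatorname{ri}K_1.\tag{3.1}$$

Since $x_1\in K_2^\circ$, there are a function $z$ with $(x_1,z)\in X_0$ and a finite union $T$ of atoms such that

$$r f_{2i}(s,x_1,z(s))\le\tfrac12\quad\text{a.s. outside }T,\qquad i=1,\dots,m_2 .$$

Define $x^k\in X_0$ by

$$x^k=\big(x_1,\ 1_{A_k}z+1_{S\setminus A_k}x_2\big).\tag{3.2}$$

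For large $k$, $\sigma(A_k)$ is smaller than the measure of each atom in $T$, so $\sigma(A_k\cap T)=0$. The pair $(r,x^k)$ is then admissible for $e-\frac12e_{A_k}$, and (2.2) gives

$$c(r,x^k)\ \ge\ -\lambda\big(e-\tfrac12e_{A_k}\big)\ =\ p(e)+\tfrac12\lambda(e_{A_k}).$$

The difference $F(x^k)-F(x)$ is the integral over $A_k$ of a fixed summable function, so it tends to $0$. This proves (3.1).

Now let $(r,x)$ be any pair admissible for $e$. Then $x_1\in K_1$. By (R) we can choose $x'\in X_0$ with $x_1'\in\operatorname{ri}K_1$. Since $G_1(x')\le0$ and $G_2(x')$ is essentially bounded, $(r',x')$ is admissible for $e$ for some small $r'>0$.

For $0<t<1$, apply (M) to $((1-t)r,x)$ and $(tr',x')$. The resulting pair is admissible for $e$, and its first-stage decision lies in $\operatorname{ri}K_1$ by (R). Hence (3.1) yields

$$(1-t)\,c(r,x)+t\,c(r',x')\ge p(e)+\tfrac12\gamma .$$

Let $t\downarrow0$ and then take the infimum over $(r,x)$. We obtain $p(e)\ge p(e)+\frac12\gamma$, so $\gamma=0$. ∎

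*Proof of Theorem 1.* We have $L(x,y)\le F(x)$ for feasible $x$ and $y\in Y_0$, so $g\le\alpha<+\infty$ on $Y_0$. If $\alpha=-\infty$, then (1.4) holds and every $y\in Y_0$ attains the maximum.

Otherwise take $\lambda$ from Theorem 2 and write

$$\lambda(u)=y_1\cdot u_1+\sum_{i=1}^{m_2}\lambda_i(u_{2i}),\tag{3.3}$$

where $y_1\ge0$ and each $\lambda_i$ is a nonnegative linear functional on $\mathcal L^\infty$. The set function $\mu_i(A)=\lambda_i(1_A)$ is finitely additive, vanishes on $\sigma$-null sets, and satisfies $0\le\mu_i(A)\le\lambda(e_A)$. By Theorem 3 it is countably additive. It therefore has a nonnegative summable Radon–Nikodym density $y_{2i}$.

The identity $\lambda_i(\theta)=\int y_{2i}\theta\,d\sigma$ holds for simple $\theta$. It extends to all of $\mathcal L^\infty$ by uniform approximation, because both sides are linear and bounded in absolute value by $\mu_i(S)\|\theta\|_\infty$. Thus $\lambda=\langle y,\cdot\rangle$ with $y\in Y_0$.

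For every $x\in X_0$, the pair $(1,x)$ is admissible for $G(x)$. By (2.2),

$$F(x)-\alpha\ \ge\ p(G(x))\ \ge\ -\langle y,G(x)\rangle .$$

Hence $g(y)\ge\alpha$, which proves (1.4).

Finally, $f(x)=\sup_{y\in Y_0}L(x,y)$ equals $F(x)$ if $x$ is feasible and $+\infty$ otherwise. A pair $(\bar x,\bar y)$ is a saddle point exactly when $f(\bar x)=g(\bar y)$. Since $\inf f=\max g$, this holds exactly when $\bar x$ and $\bar y$ are both optimal. ∎

## 4. Analysis of the construction

**The choice of multiplier.** Suppose $\lambda'$ is any nonnegative linear functional on $U$ with $F(x)+\lambda'(G(x))\ge\alpha$ on $X_0$. Every pair admissible for $e$ then costs at least $-\lambda'(e)$, so

$$\lambda'(e)\ge-p(e)=\lambda(e).$$

In this sense $\lambda$ has least second-stage mass. Other multipliers need not be countably additive, as the following example shows.

*Example* (the data are those of [1, Example 2′]). Let $\sigma$ be Lebesgue measure on $[0,1]$, and let $C_1=C_2=[0,\infty)$. Minimize $2x_1-\int x_2\,d\sigma$ subject to

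$$1-x_1\le0,\qquad s-x_1+x_2(s)\le0\ \text{ a.s.}$$

This program is strictly feasible, has relatively complete recourse, and has $\alpha=\frac32$.

Let $b$ be a linear functional on $\mathcal L^\infty$ majorized by the essential upper limit at $s=1$. Then $b$ is nonnegative, and it equals the essential limit at $1$ whenever that limit exists. For $0\le\tau\le1$ put

$$\lambda^\tau(u)=(1-\tau)u_1+\int u_2\,d\sigma+\tau\,b(u_2).$$

On $X_0$ we have $F(x)+\lambda^\tau(G(x))=\frac32+\tau b(x_2)\ge\alpha$, so every $\lambda^\tau$ is a multiplier. Its second-stage mass is $1+\tau$. For $A_k=(1-\frac1k,1)$ we have $\lambda^\tau(e_{A_k})\to\tau$. Only the member of least mass is countably additive.

**The larger induced set.** It is remarked at the end of [1, §4] that $K_2^\circ$ may be replaced in Theorem 1 by a larger set $K_2^{\circ\circ}$. The present proof covers this version too.

A nonnegative linear functional on $\mathcal L^\infty$ is *singular* if there are measurable sets $S_k\uparrow S$ such that it annihilates every function vanishing outside some $S_k$. The set $K_2^{\circ\circ}$ consists of the $x_1$ satisfying

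$$\inf_z\ \sum_{i=1}^{m_2}b_i\big(f_{2i}(\cdot,x_1,z(\cdot))\big)\le0\tag{4.1}$$

for all nonnegative singular $b_1,\dots,b_{m_2}$. Here $z$ ranges over the functions in $\mathcal L^\infty_{n_2}$ with values a.s. in $C_2$.

Suppose $\operatorname{ri}K_1\subset K_2^{\circ\circ}$. Only (3.1) needs to be checked again. With $\lambda_i$ as in (3.3), put $b_i(\theta)=\lim_k\lambda_i(1_{A_k}\theta)$. The limit exists for $\theta\ge0$ by monotonicity, and hence for all $\theta$. Each $b_i$ is nonnegative and singular, with $S_k=S\setminus A_k$.

For any $z$ as above, define $x^k$ by (3.2). The pair $(r,x^k)$ is admissible for $e-e_{A_k}+\big(0,\ r1_{A_k}G_2(x_1,z)\big)$. Applying (2.2) and letting $k\to\infty$ gives

$$c(r,x)\ge p(e)+\gamma-r\sum_{i=1}^{m_2}b_i\big(f_{2i}(\cdot,x_1,z(\cdot))\big).$$

Taking the supremum over $z$ and using (4.1), we get $c(r,x)\ge p(e)+\gamma$, which implies (3.1).

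## 5. Conclusion

When $\inf\mathbf P$ is finite, the two hypotheses of Theorem 1 have separate roles. Strict feasibility makes $p$ a finite sublinear functional, which gives a multiplier of least second-stage mass. The inclusion $\operatorname{ri}K_1\subset K_2^\circ$ makes that multiplier countably additive. The transfer of singular mass to the first stage, which is the main work in [1], is replaced by the single equality $\lambda(e)=-p(e)$ prescribed in the Hahn–Banach extension.

## References

[1] R. T. Rockafellar and R. J.-B. Wets, *Stochastic convex programming: relatively complete recourse and induced feasibility*, SIAM J. Control Optim., 14 (1976), pp. 574–589.

[2] R. T. Rockafellar and R. J.-B. Wets, *Stochastic convex programming: singular multipliers and extended duality*, Pacific J. Math., 62 (1976), pp. 507–522.

[3] K. Yosida and E. Hewitt, *Finitely additive measures*, Trans. Amer. Math. Soc., 72 (1952), pp. 46–66.

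[4] C. Geiersbach and W. Wollner, *Optimality conditions for convex stochastic optimization problems in Banach spaces with almost sure state constraints*, arXiv:2009.04168.

[5] T. Pennanen and A.-P. Perkkiö, *Dual solutions in convex stochastic optimization*, arXiv:2205.15825.

[6] I. V. Evstigneev and S. D. Flåm, *Convex stochastic duality and the "biting lemma"*, J. Convex Anal., 9 (2002), pp. 237–244.

[7] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, N.J., 1970.

[8] P. Cheridito, M. Kupper and L. Tangpi, *Representation of increasing convex functionals with countably additive measures*, arXiv:1502.05763.

[9] D. Schmeidler, *Cores of exact games, I*, J. Math. Anal. Appl., 40 (1972), pp. 214–225.
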